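\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\sph}{\mathfrak s}
\newcommand{\cD}{\mathcal D}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\Large\bf Tridiagonal random matrices with complex spectrum:\\[3pt]
Gaussian fluctuations for non-analytic test functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
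\end{center}
\bigskip

\begin{quote}
{\small{\bf Abstract.} We study linear eigenvalue statistics of non-Hermitian tridiagonal matrices with independent rows. The rows, divided by a power of their index, are assumed to have bounded moments and a non-degenerate limit law. In this setting D.~Zhang proved a central limit theorem for traces of powers. We prove it for every function on $\C$ whose local Lipschitz constant grows at most polynomially. The entries may be discrete and may vanish. When the rows converge without rescaling, we also treat compactly supported H\"older functions of any exponent, away from an explicit set $\Sigma$. For identically distributed rows with $\Sigma\ne\C$, we treat the number of eigenvalues in a disc, for all radii outside a set of Hausdorff dimension zero. An example shows that non-degeneracy cannot be dropped.}
\end{quote}

\section{Introduction}

Let $\omega_i=(a_i,d_i,b_i)$, $i\ge1$, be independent random vectors in $\C^3$, and use them as the rows of
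\[
Q_n=\begin{pmatrix}
d_1&b_1&&\\
a_2&d_2&\ddots&\\
&\ddots&\ddots&b_{n-1}\\
&&a_n&d_n
\end{pmatrix}.
\]
This family contains the Anderson model with a complex potential and the random hopping model of Feinberg and Zee \cite{FZ}. Its eigenvalues $\lambda_1,\dots,\lambda_n$ are in general complex. Our subject is the fluctuation of $L_n(f)=\sum_j f(\lambda_j)$.

For real symmetric tridiagonal matrices, central limit theorems for traces of powers go back to Dumitriu and Edelman \cite{DE} and Popescu \cite{Po}; see also \cite{Tr}. For the self-adjoint Anderson model, more general test functions are treated in \cite{KP,PS}. Zhang \cite[Theorem 3.2]{Zh} removed the symmetry. He showed that the traces $\tr Q_n^k$ are jointly asymptotically normal whenever the rows are real and $i^{-\alpha}\omega_i$ converges in distribution with bounded moments.

When the spectrum is complex, traces of powers give access only to harmonic test functions. They do not describe $\sum|\lambda_j|^2$, or the eigenvalues in a given region. For non-analytic $f$, the closest result we know is the law of large numbers of Goldsheid and Khoruzhenko \cite{GK}. It requires identically distributed rows and negative moments of $a_i$ and $b_i$. Central limit theorems for non-stationary matrix products \cite{GKM,Ha} concern a single sequence of invertible matrices, which here means a single value of the spectral parameter. For full matrices with independent entries, the passage from analytic test functions \cite{RS} to functions with $2+\ve$ derivatives was made in \cite{CES}. We know of no corresponding result for $Q_n$.

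We prove such a result under Zhang's hypotheses on the rows, provided the limit law is non-degenerate. This proviso excludes only limit laws for which all the variances in \cite[Theorem 3.2]{Zh} vanish. Theorem \ref{T1} covers all test functions with polynomially growing Lipschitz constant, and gives a criterion for the variance to be positive. Theorem \ref{T2} covers H\"older functions and counting functions, under the further conditions stated there. Proposition \ref{P:ex} shows that for a degenerate limit law, $\sum|\lambda_j|^2$ can have fluctuations of order $n^{1-o(1)}$.

The main task is to control the change in $L_n(f)$ when the matrix is cut in two. For self-adjoint matrices this follows from interlacing, which is unavailable here. We write the change as an integral, over the spectral parameter $z$, of the logarithm of a ratio of characteristic polynomials. If this ratio were often very small, three resamplings of a short stretch of rows would force an explicit polynomial in $z$ to be very small. We evaluate that polynomial at a distant point and conclude that this happens for few $z$.

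Several tools are borrowed. The resampling is a Bernoulli decomposition in the spirit of \cite{AGKW}. The use of a unitary representation to make matrix products grow is due to Furstenberg and Virtser; see \cite{Vi} and \cite[Section 2]{GK}. Lemma \ref{L:soft} verifies a condition of the ``no deterministic images'' type used in \cite{GoK}. The dyadic passage from approximate additivity to a Gaussian limit follows Mathieu and Sisto \cite[Section 4.2]{MS}.

Section \ref{S2} introduces the transfer matrices and the resampling. Section \ref{S3} contains the main results, their proofs and some applications. Section \ref{S4} discusses the hypotheses, and the Appendix proves three technical lemmas.

\medskip
{\it Notations.} We write $|\omega|=\max(|a|,|d|,|b|)$, and $\|\cdot\|_2$ is the norm in $L^2(\PP)$. The constants $C,c>0$ may change from line to line. Test functions are real valued, and $N(0,0)$ is the point mass at $0$.

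\section{Preliminaries}\label{S2}

For an interval of integers $U=[p,q]$, let $Q_U$ be the corresponding principal submatrix, $L_U(f)$ its linear statistic and $P_U(z)=\det(z-Q_U)$, with $P_\emptyset=1$. The polynomial $P_U$ depends only on the $d_i$ and on $c_i:=b_ia_{i+1}$. Put
\begin{equation}\label{transfer}
T_i=\begin{pmatrix}z-d_i&-a_i\\ b_i&0\end{pmatrix},\qquad
T_U=T_q\cdots T_p=\begin{pmatrix}P_{[p,q]}&-a_pP_{[p+1,q]}\\ b_qP_{[p,q-1]}&-a_pb_qP_{[p+1,q-1]}\end{pmatrix},
\end{equation}
where the last entry is $0$ if $p=q$. The determinant $D_U=\det T_U=\prod_{i\in U}a_ib_i$ does not depend on $z$. By {\it reflection} we mean reversing the order of the rows and exchanging $a$ with $b$. It preserves $P_U$, $D_U$ and $\|T_U\|$.

The ratios $G_i=P_{[i+1,q]}/P_{[i,q]}$ satisfy $1/G_i=z-d_i-c_iG_{i+1}$, with $G_{q+1}=0$. Hence, for two sequences of rows with $d_i=d_i'$,
\begin{equation}\label{diff}
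G_i-G_i'=G_iG_i'\,(c_iG_{i+1}-c_i'G_{i+1}').
\end{equation}
Let $I,J$ be adjacent intervals, relabelled so that $I=[p,0]$ and $J=[1,q]$. Set $G^-=P_{[p,-1]}/P_I$ and $G^+=P_{[2,q]}/P_J$. Then
\begin{equation}\label{R}
R=R_{I,J}:=\frac{P_{I\cup J}}{P_IP_J}=1-c_0G^-G^+ .
\end{equation}
Let $G_r^\pm$ and $R_r$ be the same quantities for $I_r=I\cap[1-r,0]$ and $J_r=J\cap[1,r]$. Iterating \eqref{diff} gives, for $r<q$,
\begin{equation}\label{trunc}
c_0(G^+-G_r^+)=b_0a_{r+1}D_{[1,r]}\frac{P_{[r+2,q]}}{P_{[1,q]}P_{[1,r]}}.
\end{equation}

We measure sets of spectral parameters with the probability measure $\sph(dz)=\pi^{-1}(1+|z|^2)^{-2}dz$. The next lemma is a form of Cartan's estimate.

\begin{lemma}\label{L:cartan}
Let $P$ be a polynomial of degree at most $k$, $k\ge1$, with $P(z_0)\neq0$. Then for $\ve>0$
\[
\sph\big\{|P(z)|\le(\ve/(1+|z_0|))^k|P(z_0)|\big\}\le C\ve .
\]
If $P$ is monic of degree $k$, then $\sph\{|P(z)|\le\ve^k\}\le C\ve$. The constant $C$ is absolute.
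\end{lemma}

\begin{proof}
Let $z_j$ be the zeros of $P$, and $\Pi(z)=\prod_j(1+|z_j|)/|z-z_j|$. Then $|P(z_0)/P(z)|\le(1+|z_0|)^k\Pi(z)$, and $1/|P|\le\Pi$ in the monic case. Since $\sup_w\int(1+|w|)|z-w|^{-1}\sph(dz)<\infty$, H\"older's inequality gives $\int\Pi^{1/k}d\sph\le C$. Now apply Markov's inequality.
\end{proof}

{\it Regular sequences.} Let $\omega_1,\dots,\omega_N$ be independent and let $(\omega_j^*)$ be an independent copy. For $1<j<N$ put
\[
s_j=|b_{j-1}(a_j-a_j^*)|+|d_j-d_j^*|+|(b_j-b_j^*)a_{j+1}| .
\]
Given $\kappa\in(0,1)$, we call the sequence {\it $\kappa$-regular} if $\E|\omega_j|^\kappa\le1/\kappa$ for all $j$, and if $\PP(s_j\ge\kappa)\ge\kappa$ for all but at most $1/\kappa$ of the indices $j$ with $\max(1,N/10)<j<N$.

\medskip
{\it Resampling.} Let $m\ge24$ be a multiple of $12$. A {\it word} is a string of $m$ rows. Two words are {\it separated} if the first row where they differ has index in $[2,m/4]$, the last has index in $[3m/4+1,m-1]$, and at both of these indices $j$
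\[
|c_{j-1}-c_{j-1}'|+|d_j-d_j'|+|c_j-c_j'|\ge\kappa .
\]
In a $\kappa$-regular sequence, take a window of $m$ consecutive indices inside $(N/10,N]$ and relabel it $[1,m]$. Call $j$ active if $j\equiv2\pmod3$ and $s_j\ge\kappa$. Form a word $w$ by choosing $\omega_j$ or $\omega_j^*$ with a fair coin at each active $j$, and keeping $\omega_j$ elsewhere. Exchanging $\omega_j$ with $\omega_j^*$ does not change the set of active indices. Hence substituting $w$ for the window preserves the law of the sequence.

Form three words $w,w',w''$ in this way, with independent coins. They are conditionally independent and identically distributed given $(\omega,\omega^*)$. By Jensen's inequality, any event $\mathcal B$ determined by the rows satisfies
\begin{equation}\label{jensen}
\PP(\mathcal B)^3\le\PP(\mathcal B\text{ occurs for each of }w,w',w'').
\end{equation}
The same holds if $\mathcal B$ also depends on an independent random variable $z$. The triples $\{j-1,j,j+1\}$ with $j\equiv2\pmod 3$ are disjoint, and each quarter of the window contains $m/12$ of them. Therefore
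\begin{equation}\label{sep}
\PP(w,w',w''\text{ are not pairwise separated})\le6(1-\kappa/2)^{m/12-1/\kappa}.
\end{equation}

Suppose that all $a_ib_i\ne0$. Let $A,A',A''$ be the transfer matrices of three words, and $D,D',D''$ their determinants. Write $D=D^-D^+$, where the factors come from the first and second halves of the word. Put $\hat A=A/\sqrt D$, with any choice of root, and $\langle X,Y\rangle=\tr(\operatorname{adj}(X)Y)$. Define the polynomials in $z$
\begin{gather*}
\tau_1=\langle\hat A,\hat A'\rangle,\qquad\tau_2=\langle\hat A,\hat A''\rangle,\qquad\tau_3=\langle\hat A',\hat A''\rangle,\\
\Gamma_0=\tau_1\tau_2\tau_3-\tau_2^2-\tau_3^2,\qquad\Gamma=\Gamma_0-\tau_1^2+4 .
\end{gather*}
Their degrees are at most $6m$. The Gram determinant of $\hat A,\hat A',\hat A''$ for the symmetric form $\langle\cdot,\cdot\rangle$ equals $2\Gamma$.

\begin{lemma}\label{L:alg}
Let $M\ge M_0(\kappa)$. Consider three pairwise separated words with entries bounded by $M$ and all $a_ib_i\ne0$. There is a point $z_0$ with $|z_0|=M^{10}$ at which
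\[
|A_{21}A'_{11}-A_{11}A'_{21}|\ge\max(|D^+|,|D'^+|),\qquad|\tau_1|\ge3,\qquad|\Gamma_0|\ge1,\qquad|\Gamma|\ge1 .
\]
\end{lemma}

The proof is in the Appendix. It is important that no lower bound on $|a_i|$ or $|b_i|$ enters.

\section{Gaussian fluctuations}\label{S3}

\subsection{Main results}

We make the following assumptions.
\begin{enumerate}
\item[(H.1)] The rows $\omega_i$, $i\geq 1$, are independent.
\item[(H.2)] For some $\alpha\ge0$, $i^{-\alpha}\omega_i$ converges in distribution to a vector $(a,d,b)$ with law $\mu$, and $\sup_i\E|i^{-\alpha}\omega_i|^p<\infty$ for all $p>0$.
\item[(H.3)] If $a'$ has the law of $a$ and is independent of $(d,b)$, then $(d,a'b)$ is not almost surely constant.
\end{enumerate}
For real entries, (H.1) and (H.2) are the hypotheses of \cite[Theorem 3.2]{Zh} in the non-symmetric case. Condition (H.3) fails exactly when $d$ is constant and either $a\equiv0$, or $b\equiv0$, or both $a$ and $b$ are constant.

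Let $\mathcal L$ be the space of functions $f:\C\to\mathbb R$ such that, for some $K,\beta\ge0$,
\begin{equation}\label{lip}
|f(z)-f(w)|\le K(1+|z|+|w|)^\beta|z-w|,\qquad z,w\in\C .
\end{equation}
Put $f_t(z)=f(t^\alpha z)$, so that $L_n(f_{1/n})=\sum_jf(n^{-\alpha}\lambda_j)$. Let $L^\mu_n$ be the linear statistic of the matrix whose rows are i.i.d.\ with law $\mu$.

\begin{theorem}\label{T1}
Assume {\rm(H.1)--(H.3)}.

$(i)$ For every $f\in\mathcal L$ the limit $v(f)=\lim_n n^{-1}\Var L_n^\mu(f)$ exists and is finite, and
\[
\frac{L_n(f_{1/n})-\E L_n(f_{1/n})}{\sqrt n}\overset d\longrightarrow N(0,\sigma^2(f)),\qquad\sigma^2(f)=\int_0^1v(f_t)\,dt .
\]
The variances converge as well. The convergence holds jointly for finitely many functions, with covariances $\frac14(\sigma^2(f+g)-\sigma^2(f-g))$.

$(ii)$ If $f\in C_c^2(\C)$ and the function
\[
F_f(a,d,b)=\frac1\pi\int_0^\pi f\big(d+2\sqrt{ab}\cos\theta\big)\,d\theta
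\]
is not constant on $\supp\mu$, then $\sigma^2(f)>0$.
\end{theorem}

For $f=\operatorname{Re}z^k$ we have $v(f_t)=t^{2\alpha k}v(f)$. This recovers Zhang's limit theorem, with its factor $1/(2\alpha k+1)$.

For rougher functions we need the set
\[
\Sigma=\{z\in\C:\text{ for some }x,y\in\C,\ \ xa+d+yb=z\ \ \mu\text{-a.e.\ on }\{ab\ne0\}\}.
\]
It is closed under complex affine combinations, so it is empty, a single point, or $\C$. It is empty unless the restriction of $\mu$ to $\{ab\neq0\}$ is carried by a complex hyperplane.

\begin{theorem}\label{T2}
Assume {\rm(H.1)--(H.3)} with $\alpha=0$, and suppose that $\Sigma\ne\C$.

$(i)$ Theorem \ref{T1}$(i)$ holds for all $f=g+h$, where $g\in\mathcal L$ and $h$ is H\"older continuous, of any positive exponent, with compact support disjoint from $\Sigma$.

$(ii)$ Suppose also that the rows are identically distributed, and fix $z_1\in\C$. For all $t>0$ outside a set of Hausdorff dimension zero, Theorem \ref{T1}$(i)$ holds for the indicator function of the disc $\{|z-z_1|\le t\}$.
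\end{theorem}

\begin{remark}
If $\alpha=0$ and the test function has compact support, the proofs of Theorems \ref{T1}$(i)$ and \ref{T2} use the moment bound in (H.2) for only one $p>0$. Cauchy distributed entries are then allowed.
\end{remark}

\subsection{The effect of a cut}\label{S:cut}

In this subsection $\omega_1,\dots,\omega_N$ is $\kappa$-regular, and constants depend only on $\kappa$ unless we say otherwise. Until Proposition \ref{P:defect} we assume that all $a_ib_i\ne0$ almost surely.

We let $z$ be random with law $\sph$, independent of everything else, and write $\bP,\bE$ for the joint probability and expectation. Let $m$ be a multiple of $12$ and $M=e^m$. An event holds {\it w.h.p.}\ if its probability is at least $1-Ce^{-cm}$. In proving such a bound we may assume that $m$ is large, and we may intersect $O(m)$ such events.

W.h.p., $|z|$ and the entries of any prescribed $O(m)$ rows, and of their copies, are at most $M$. So by Lemma \ref{L:cartan} with $\ve=e^{-m}$, any prescribed interval $U$ of length $O(m)$ satisfies w.h.p.
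\begin{equation}\label{short}
e^{-Cm^2}\le|P_U|\le\|T_U\|\le e^{Cm^2}.
\end{equation}
By \eqref{sep} and Lemmas \ref{L:cartan} and \ref{L:alg}, three words resampled in a window inside $(N/10,N]$ satisfy w.h.p.
\begin{equation}\label{lower}
|A_{21}A'_{11}-A_{11}A'_{21}|\ge e^{-Cm^2}\max(|D^+|,|D'^+|),\qquad|\Gamma|\ge e^{-Cm^2}.
\end{equation}

\begin{lemma}\label{L:one}
Let $J\subset[1,N]$ be an interval with an endpoint $j\ge N/5$. Then w.h.p.\ $|P_{J\setminus\{j\}}/P_J|\le e^{m^3}$.
\end{lemma}

\begin{proof}
If $|J|\le10m$, use \eqref{short}. Otherwise the $m$ indices of $J$ nearest to $j$ lie in $(N/10,N]$, and we resample there. After reflection and relabelling, $J=[1,q]$ and $j=1$. Let $G$ be the ratio in question and $\xi=1/(a_1G)$.

The vector $v^T=e_1^TT_{[m+1,q]}$ is nonzero and does not depend on the window. By \eqref{transfer}, $v^TA=P_J\,(1,-a_1G)$, so $v^TA(1,\xi)^T=0$. Hence the line spanned by $A(1,\xi)^T$ is the same for all three words. Its slope is
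\[
\frac{A_{21}}{A_{11}}+\frac{\xi D}{A_{11}(A_{11}+\xi A_{12})}.
\]
Suppose that $|G|>e^{m^3}$ for all three words. Outside an event of probability $Ce^{-cm}$ we then have
\[
|\xi A_{12}|=|P_{[2,m]}/G|\le e^{Cm^2-m^3},\qquad|\xi D|\le M^m|D^+|e^{-m^3},
\]
and the same for $w'$. Equating the two slopes and using \eqref{short}, we get
\[
|A_{21}A'_{11}-A_{11}A'_{21}|\le e^{Cm^2-m^3}\max(|D^+|,|D'^+|).
\]
This contradicts \eqref{lower}. The lemma follows from \eqref{jensen}.
\end{proof}

\begin{lemma}\label{L:two}
Let $I,J\subset[1,N]$ be adjacent intervals with $\min J-1=\max I\ge2N/5$. Then w.h.p.\ $|\log|R_{I,J}||\le m^6$. In particular $\bE|\log|R_{I,J}||^4\le C$.
\end{lemma}

\begin{proof}
If $N\le20m$, use \eqref{short}. Otherwise Lemma \ref{L:one} applies at all endpoints within distance $m+1$ of the cut. The upper bound on $|R|$ follows from \eqref{R}.

For the lower bound, relabel as in \eqref{R}. Call $J$ {\it thin} if $|J|\le m$ or $|D_{[1,m]}|\le e^{-m^5}$, and define thinness of $I$ by reflection. If $q>m$, then $P_{[m+2,q]}/P_{[1,q]}$ is a product of $m+1$ ratios covered by Lemma \ref{L:one}. So \eqref{trunc} gives w.h.p.
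\[
|c_0(G^+-G^+_m)|\le|D_{[1,m]}|\,e^{2m^4},
\]
and similarly for $G^-$. Thus, outside an event of probability $Ce^{-cm}$, thinness of both intervals implies $|R-R_m|\le e^{-m^4}$. Also $|R_m|\ge e^{-Cm^2}$ by \eqref{short}, and hence $|R|\ge e^{-m^6}$.

By reflection it remains to bound, for $q>m$, the probability of
\[
\mathcal B=\{|D_{[1,m]}|>e^{-m^5},\ |R|<e^{-m^6}\}.
\]
Resample in the window $[1,m]$, and put $u=T_Ie_1$ and $v^T=e_1^TT_{[m+1,q]}$. Then $P_{I\cup J}=v^TAu$, $|P_I|\le\|u\|$ and $|P_J|\le\|v\|\|A\|$. So on $\mathcal B$,
\[
|v^T\hat Au|\le e^{-m^6}\|u\|\|v\|\|\hat A\| .
\]
By \eqref{short} we may also assume $\|\hat A\|\le e^{m^5}$ there.

If $\mathcal B$ occurs for all three words, then $\hat A,\hat A',\hat A''$ lie within $Ce^{m^5-m^6}$ of the hyperplane $\{X:v^TXu=0\}$. The form $\langle\cdot,\cdot\rangle$ has rank two on this hyperplane. Indeed, a change of bases turns the hyperplane into $\{X_{11}=0\}$, where the form is a multiple of $X_{12}Y_{21}+X_{21}Y_{12}$. So the Gram determinant of any three of its elements is zero. That determinant is a polynomial of degree six in the entries, and therefore $|\Gamma|\le Ce^{6m^5-m^6}$. This contradicts \eqref{lower}, and \eqref{jensen} gives $\bP(\mathcal B)\le Ce^{-cm}$.
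\end{proof}

We next show that $R$ is essentially determined by the rows near the cut. For an invertible matrix $X$, let $\chi(X)=|\det X|/\|X\|^2$.

\begin{lemma}\label{L:local}
Let $I=[1,k]$ and $J=[k+1,N]$ with $N/2\le k<N$, and let $1\le r\le N/10$. Put $\chi^-=\chi(T_{I_r})$. Put $\chi^+=\chi(T_{J_r})$ if $|J|>r$, and $\chi^+=0$ otherwise. For every Borel set $K\subset\C$,
\[
\bE\big[1_K(z)\log^2|R/R_r|\big]\le Ce^{-cr^{1/14}}+C\,\bP\big(z\in K,\ \chi^-\vee\chi^+>e^{-\sqrt r}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $r$ is large. Let $m$ be the largest multiple of $12$ with $m^7\le\sqrt r$, and relabel as in \eqref{R}. All the endpoints and cuts used below satisfy the conditions of Lemmas \ref{L:one} and \ref{L:two}. For $q>r$, \eqref{trunc} can be written as
\[
c_0(G^+-G_r^+)=b_0a_{r+1}\,\frac{D_{[1,r]}}{P_{[1,r]}^2}\,\frac{P_{[r+2,q]}}{P_{[r+1,q]}}\,\frac1{R_{[1,r],[r+1,q]}}.
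\]
By \eqref{transfer} and Lemma \ref{L:one}, $\|T_{[1,r]}\|\le e^{3m^3}|P_{[1,r]}|$ w.h.p. Hence w.h.p.\ $|c_0(G^+-G_r^+)|\le\chi^+e^{2m^6}$, and likewise for $G^-$. It follows that w.h.p.
\[
|R-R_r|\le(\chi^-\vee\chi^+)e^{3m^6},\qquad|R_r|\ge e^{-m^6}.
\]
If moreover $\chi^\pm\le e^{-\sqrt r}$, then $|\log|R/R_r||\le e^{-m}$. On the remaining event, use the Cauchy--Schwarz inequality and the fourth moment bound in Lemma \ref{L:two}.
\end{proof}

The following two lemmas are proved in the Appendix.

\begin{lemma}\label{L:gap}
If $U\subset(N/10,N]$ is an interval of length $r$, then $\bP(\chi(T_U)>e^{-\sqrt r})\le Cr^{-c}$.
\end{lemma}

\begin{lemma}\label{L:soft}
Let $K$ be a compact set disjoint from $\Sigma$. There is a weakly open neighbourhood $\mathcal U$ of $\mu$ with the following property. If all but at most $N_0$ of the rows have their laws in $\mathcal U$, then $\E\chi(T_U(z))\le Ce^{-c|U|}$ for all $z\in K$ and all intervals $U$. Here $C,c$ depend on $\mu,K,N_0$.
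\end{lemma}

We now allow $a_ib_i=0$ again. For $N/2\le k<N$, define the {\it defect}
\[
\cD(f)=L_{[1,N]}(f)-L_{[1,k]}(f)-L_{[k+1,N]}(f).
\]

\begin{proposition}\label{P:defect}
There is $\gamma=\gamma(\kappa)>0$ such that the following hold whenever $f$ is supported in $\{|z|\le\rho\}$, $\rho\ge1$.

$(i)$ If $f\in C^2$, then $\|\cD(f)\|_2\le C\rho^4\|\Delta f\|_\infty$.

$(ii)$ If $|f|\le1$ and $f$ is $1$-Lipschitz, then $\|\cD(f)\|_2\le C\rho^4N^{1/2-\gamma}$.

$(iii)$ Under the hypotheses of Lemma \ref{L:soft}, if $f\in C^2$ is supported in $K$, then
\[
\|\cD(f)\|_2\le CN^{1/4}\|f\|_\infty+Ce^{-N^c}\|\Delta f\|_\infty,
\]
with constants depending also on $\mu,K,N_0$.
\end{proposition}

\begin{proof}
Replace every vanishing $a_i$ or $b_i$ by a small $\eta>0$. The new sequence is $\kappa/2$-regular, and laws in $\mathcal U$ stay in $\mathcal U$. Since $f$ is bounded and continuous, the estimates survive the limit $\eta\to0$. So we may assume $a_ib_i\ne0$.

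For $f\in C_c^2$ we have $\cD(f)=\frac1{2\pi}\int\Delta f\,\log|R|\,dz$. On the support of $f$ we have $dz\le C\rho^4\sph(dz)$, so Lemma \ref{L:two} gives $(i)$.

Parts $(ii)$ and $(iii)$ are trivial for bounded $N$, so let $r=\lfloor N^{1/4}\rfloor\le N/10$. The rational function $R_r$ has at most $4r$ zeros and poles. Hence, for $f\in C^2$ supported in $K\subset\{|z|\le\rho\}$,
\begin{equation}\label{split}
\|\cD(f)\|_2\le4r\|f\|_\infty+C\rho^4\|\Delta f\|_\infty\,\bE\big[1_K\log^2|R/R_r|\big]^{1/2}.
\end{equation}
Lemmas \ref{L:local} and \ref{L:soft} now give $(iii)$.

For $(ii)$, mollify $f$ at scale $\delta\le1$. The resulting function is within $\delta$ of $f$, and its Laplacian is at most $C/\delta$. By \eqref{split} and Lemmas \ref{L:local} and \ref{L:gap},
\[
\|\cD(f)\|_2\le2N\delta+4N^{1/4}+C\rho^4\delta^{-1}N^{-c}.
\]
Choose $\delta=N^{-(1+c)/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{S:proof}

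$(i)$ We may assume $f(0)=0$. The functions $f_t$, $0\le t\le1$, satisfy \eqref{lip} with the same constants.

{\it Step 1: a uniform bound on defects.} Let $U=[p,q]\subset[1,n]$ and $N=|U|$. The statistic $X_U:=L_U(f_{1/n})$ equals the statistic of $f_{q/n}$ for the rows $q^{-\alpha}\omega_i$, $i\in U$. These rows have uniformly bounded moments of every order.

They are also $\kappa$-regular, with $\kappa$ independent of $U$. To see this, let $\tilde s_i$ be the quantity $s_i$ for the rows $i^{-\alpha}\omega_i$. By (H.2) it converges in distribution to the corresponding quantity $s$ for i.i.d.\ rows of law $\mu$. If $s=0$ almost surely, then $d$ is constant, $b\equiv0$ or $a$ is constant, and $a\equiv0$ or $b$ is constant. This contradicts (H.3). So for some $\kappa_0>0$ we have $\PP(\tilde s_i>\kappa_0)>\kappa_0$ for all large $i$. An index $i$ beyond the first tenth of $U$ satisfies $i>q/10$, and there the quantity $s_i$ for the rows $q^{-\alpha}\omega_i$ is at least $200^{-\alpha}\tilde s_i$. Regularity follows.

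Let $\rho=N^\ve$. Multiply $f_{q/n}$ by a Lipschitz cutoff equal to $1$ on $\{|z|\le3\rho\}$ and to $0$ outside $\{|z|\le4\rho\}$. The product has supremum and Lipschitz constant at most $C\rho^{\beta+1}$. The cutoff leaves the defect unchanged unless some entry exceeds $\rho$. That event has probability at most $C_\ve N^{-8}$, and both defects have $L^4$ norm at most $CN^2$. Take $\ve$ small and apply Proposition \ref{P:defect}$(ii)$. With a new $\gamma\in(0,1/2)$, we obtain
\begin{equation}\label{key}
\|X_{I\cup J}-X_I-X_J\|_2\le C|I\cup J|^{1/2-\gamma}
\end{equation}
whenever $J\subset[1,n]$ immediately follows $I$ and $|I|\ge|J|$.

{\it Step 2: reduction to independent blocks.} Let $S_j$ be the sum of $X_U$ over the intervals $U=(i2^j,(i+1)2^j]\cap[1,n]$, $i\ge0$. Then $S_j=L_n(f_{1/n})$ once $2^j\ge n$. The difference $S_{j+1}-S_j$ is a sum of at most $n2^{-j}$ independent defects, each covered by \eqref{key}. Hence $\Var(S_{j+1}-S_j)\le Cn2^{-2\gamma j}$. Summing the standard deviations, we get, for $\ell=2^j$,
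\begin{equation}\label{dyadic}
\Var\big(L_n(f_{1/n})-S_j\big)\le Cn\ell^{-2\gamma}.
\end{equation}

{\it Step 3: the limit for fixed block length.} The summands of $S_j$ are independent. For fixed $\ell$ their eighth moments are bounded. Let $t\in(0,1)$. The rows of the block containing $\lceil tn\rceil$, divided by $n^\alpha$, converge in law to $t^\alpha$ times i.i.d.\ rows of law $\mu$. A linear statistic of a continuous function is continuous in the entries. So the variance of this block tends to $\ell v_\ell(f_t)$, where $v_\ell(f)=\ell^{-1}\Var L^\mu_\ell(f)$. By dominated convergence,
\[
n^{-1}\Var S_j\longrightarrow\sigma_\ell^2:=\int_0^1v_\ell(f_t)\,dt .
\]
Lyapunov's theorem gives $n^{-1/2}(S_j-\E S_j)\overset d\to N(0,\sigma_\ell^2)$.

{\it Step 4: conclusion.} Apply Steps 1--3 to i.i.d.\ rows of law $\mu$, without rescaling, and to the function $f_t$. They give
\[
\limsup_n\big|v_n(f_t)^{1/2}-v_\ell(f_t)^{1/2}\big|\le C\ell^{-\gamma},
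\]
uniformly in $t$. Hence $v(f_t)$ exists and $\sigma_\ell^2\to\sigma^2(f)$ as $j\to\infty$. Together with \eqref{dyadic}, this proves the limit theorem and the convergence of the variances. Joint convergence follows by the Cram\'er--Wold device, since $\mathcal L$ is a vector space.

\medskip
$(ii)$ If $F_f$ is not constant on $\supp\mu$, neither is $F_{f_t}$ for $t$ near $1$. It therefore suffices to show that $v(f)=0$ forces $F_f$ to be constant on $\supp\mu$. We work with i.i.d.\ rows of law $\mu$.

Fix $\omega_0=(a_0,d_0,b_0)\in\supp\mu$ and $\ve\in(0,1)$, and let
\[
\mu'=(1-\ve)\,\mu(\,\cdot\mid|\omega-\omega_0|<\ve)+\ve\mu .
\]
The density $d\mu'/d\mu$ is bounded and is at least $\ve$. So all independent sequences whose rows have law $\mu$ or $\mu'$ are $\kappa$-regular with a common $\kappa$.

Fix $\ell$. For large $n$, the interval $(n/2+1,n)$ contains at least $n/(3\ell)$ disjoint windows $W$ of length $\ell$. The variables $\E[L_n(f)\mid\omega_W]-\E L_n(f)$ are orthogonal projections of $L_n(f)-\E L_n(f)$ onto mutually orthogonal spaces. Their variances thus sum to at most $\Var L_n(f)=o(n)$, and for some $W=W_n$ the variance tends to $0$.

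Change the law of the rows in this window to $\mu'$. The density of the change is bounded uniformly in $n$, so $\E L_n(f)$ changes by $o(1)$. On the other hand, cut at the right end of $W$ and then at its left end. Proposition \ref{P:defect}$(i)$ shows that the same change equals $\E L_\ell^{\mu'}(f)-\E L_\ell^\mu(f)+O(1)$, uniformly in $n$ and $\ell$. Letting $n\to\infty$,
\begin{equation}\label{tilt}
\sup_\ell|\E L_\ell^{\mu'}(f)-\E L_\ell^\mu(f)|<\infty .
\end{equation}

Let $\zeta^2=a_0b_0$. The matrix $Q_\ell$ has the same eigenvalues as the complex symmetric matrix with diagonal $d_i$ and off-diagonal entries $\sqrt{c_i}$. Choose the roots so that $|\sqrt{c_i}-\zeta|^2\le|c_i-\zeta^2|$. This matrix is $d_0+\zeta H+Y$, where $H$ is the adjacency matrix of a path. Under $\mu'$ we have $\E\|Y\|_{HS}^2\le\ell\,\delta(\ve)$, where $\delta(\ve)\to0$ as $\ve\to0$.

We use Kahan's theorem \cite{Ka}: if $B$ is Hermitian and $Y$ is arbitrary, the eigenvalues of $B$ and $B+Y$ can be paired so that the sum of their squared distances is at most $2\|Y\|_{HS}^2$. It applies to $d_0+\zeta H$ after a translation and a rotation. The eigenvalues of $H$ are $2\cos(j\pi/(\ell+1))$, so
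\[
\limsup_\ell\big|\ell^{-1}\E L_\ell^{\mu'}(f)-F_f(\omega_0)\big|\le C\delta(\ve)^{1/2}.
\]
Use \eqref{tilt} and let $\ve\to0$. Then $\ell^{-1}\E L^\mu_\ell(f)\to F_f(\omega_0)$ for every $\omega_0\in\supp\mu$, so $F_f$ is constant there. \qed

\subsection{Proof of Theorem \ref{T2}}

$(i)$ Steps 2--4 above use only \eqref{key} and the continuity and polynomial growth of the test function. So it suffices to prove \eqref{key} for $h$.

Let $K$ be a compact neighbourhood of $\supp h$ disjoint from $\Sigma$. By (H.2), all but finitely many rows have their laws in the set $\mathcal U$ of Lemma \ref{L:soft}. Let $s\le1$ be the H\"older exponent, and mollify $h$ at scale $\delta=N^{-1/s}$, with $N$ large. This changes the defect by at most $CN\delta^s=C$. The mollified function is supported in $K$, and its Laplacian is at most $C\delta^{-2}$. Proposition \ref{P:defect}$(iii)$ gives $\|\cD(h)\|_2\le CN^{1/4}$.

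\medskip
$(ii)$ For an integer $\nu\ge1$, let $E_{N,\nu}$ be the set of $t>0$ such that, for some $j\le N$,
\[
\PP\big(Q_j\text{ has an eigenvalue within }N^{-\nu}\text{ of the circle }|z-z_1|=t\big)>N^{-2}.
\]
The matrices $Q_1,\dots,Q_N$ have at most $N^2$ eigenvalues in all. Hence $E_{N,\nu}$ contains at most $N^4$ points with mutual distances greater than $2N^{-\nu}$, and it is covered by $N^4$ intervals of length $4N^{-\nu}$. So $\limsup_NE_{N,\nu}$ has Hausdorff dimension at most $5/\nu$, and $E=\bigcap_\nu\limsup_NE_{N,\nu}$ has dimension zero. Add to $E$ the radius, if there is one, whose circle meets $\Sigma$.

Let $t\notin E$, and choose $\nu$ with $t\notin E_{N,\nu}$ for all large $N$. Write the indicator function as $g+h$, where $g\in C_c^\infty$ agrees with it near $\Sigma$. Then $h$ is bounded and has compact support disjoint from $\Sigma$. Mollify $h$ at scale $\delta=N^{-\nu}$. The error is at most $C\delta$, except within distance $\delta$ of the circle, where it is bounded.

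Each of the three matrices in the defect has the law of some $Q_j$, $j\le N$. So the error contributes at most $CN\delta+CN(3N^{-2})^{1/2}\le C$ to $\|\cD(h)\|_2$. Proposition \ref{P:defect} again gives \eqref{key}. In Step 3 the full blocks are now i.i.d.\ and bounded, so continuity of the test function is not needed. \qed

\subsection{Applications}

{\it Anderson model with complex potential.} Let $a_i=b_i=-1$, and let the $d_i$ be i.i.d., non-constant, with all moments finite. Then $\Sigma=\emptyset$. Theorem \ref{T2} applies to all compactly supported H\"older functions, and to almost every disc with a given centre. Bernoulli potentials are included.

\medskip
{\it Random hopping signs.} Let $d_i=0$, and let the $a_i,b_i$ be independent uniform signs, as in \cite{FZ}. Then $\Sigma=\{0\}$. Theorem \ref{T2} applies to H\"older functions that are Lipschitz near the origin, since the spectrum is bounded. It also applies to almost every disc with a given centre.

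\medskip
{\it Growing entries.} Let $\omega_i=i^\alpha\xi_i$, where the $\xi_i$ are i.i.d.\ with all moments finite and satisfy (H.3). By Theorem \ref{T1}, for every real $k\ge1$, the sum $\sum_j|\lambda_j|^k$ is asymptotically normal after centring and division by $n^{\alpha k+1/2}$.

\section{Discussions}\label{S4}

1. When (H.3) fails, traces of powers still have variance $o(n)$ after rescaling. Non-analytic statistics can behave very differently.

\begin{proposition}\label{P:ex}
There are bounded real rows satisfying {\rm(H.1)} and {\rm(H.2)}, with $\alpha=0$ and $\mu=\delta_0$, such that $n^{-\theta}(\sum_j|\lambda_j|^2-m_n)$ is not tight for any $\theta<1$ and any constants $m_n$.
\end{proposition}

\begin{proof}
Let $B_\ell$ be the $\ell\times\ell$ tridiagonal matrix with $d_j=\ell+1-2j$, $b_j=j$ and $a_{j+1}=-(\ell-j)$. It is the image of $\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ in the irreducible $\ell$-dimensional representation of $\mathfrak{sl}_2$, so it is nilpotent. Taking determinants in \eqref{transfer} gives
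\[
P_{[2,\ell]}P_{[1,\ell-1]}-P_{[1,\ell]}P_{[2,\ell-1]}=c_1\cdots c_{\ell-1}.
\]
At $z=0$ this yields $|P_{[2,\ell]}P_{[1,\ell-1]}|=((\ell-1)!)^2$. Reflection preserves the $c_j$ and changes the sign of the $d_j$, so the two factors have equal modulus. Hence $|\det(B_\ell+\ell e_1e_1^T)|=\ell!\ge(\ell/e)^\ell$.

Take a block diagonal matrix whose first two rows vanish. For $k\ge1$, let its block on $(2^k,2^{k+1}]$ be
\[
(k\ell)^{-1}(B_\ell+\xi_k\ell e_1e_1^T),\qquad\ell=2^k,
\]
where the $\xi_k$ are independent and uniform on $\{0,1\}$. The entries of this block are at most $2/k$. It contributes $0$ to $\sum|\lambda_j|^2$ if $\xi_k=0$. If $\xi_k=1$ it contributes at least $\ell/(ek)^2$, by the arithmetic--geometric mean inequality. The blocks are independent, so for $n=2^{k+1}$ the sum differs from $m_n$ by at least $n/(2ek)^2$ with probability at least $1/2$.
\end{proof}

2. A symmetric matrix with independent entries $d_i,b_i$ has the same eigenvalues as the matrix with rows $(i^\alpha,d_i,b_i^2/(i+1)^\alpha)$. Theorem \ref{T1} therefore covers it when these rows satisfy (H.2) and (H.3). We do not treat the symmetric model of \cite{Zh} in which $d_i$ is a function of the neighbouring off-diagonal entries. Nor do we treat the regime of \cite[Theorem 3.3]{Zh}, where the limit law is deterministic.

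\medskip
3. We do not know whether the restriction near $\Sigma$ in Theorem \ref{T2}$(i)$ is necessary, or whether the exceptional radii in Theorem \ref{T2}$(ii)$ can be removed.

\section{Appendix}

{\it Proof of Lemma \ref{L:alg}.} Let $\rho=M^{10}$ and $|z|=\rho$. For one word, let $G_i=P_{[i+1,m]}/P_{[i,m]}$. Backward induction gives $|1/G_i-z|\le2M$. Hence
\[
|G_i|\ge1/(2\rho),\qquad|G_i-1/z|\le4M/\rho^2,\qquad|A_{11}|\ge(\rho/2)^m .
\]
Put $x=-A_{12}/A_{11}=a_1G_1$ and $y=A_{21}/A_{11}$. Reflection exchanges $x$ and $y$.

Suppose that $w$ and $w'$ first differ at row $j$. Write $c=c_{j-1}$, $c'=c'_{j-1}$ and $\bar c=\max(|c|,|c'|)$. By \eqref{diff},
\[
x-x'=a_1c_1\cdots c_{j-2}\Big(\prod_{i\le j}G_iG_i'\Big)\psi,\qquad\psi=\frac{c}{G_j'}-\frac{c'}{G_j}.
\]
The recursion for $G_j$ gives $|z\psi-\Phi(z)|\le8\bar cM^3/\rho$, where
\[
\Phi(z)=(c-c')z^2-(cd_j'-c'd_j)z-(cc_j'-c'c_j).
\]
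Let $S$ be the largest modulus of a coefficient of $\Phi$. Then
\[
\bar c\,|c-c'|\le M^2S,\qquad\bar c\,|d_j-d_j'|\le(1+M)S,\qquad\bar c\,|c_j-c_j'|\le(1+M^2)S .
\]
Separation therefore implies $S\ge\kappa\bar c/(5M^2)$.

The three pairs of words and their reflections give six such polynomials, with at most twelve zeros in all. Among thirteen equally spaced points of the circle $|z|=\rho$, one point $z_0$ is at distance at least $\rho/5$ from all these zeros. For each zero $\zeta$ we then have $|z_0-\zeta|\ge(1+|\zeta|)/11$, and so $|\Phi(z_0)|\ge S/121$. For $M\ge M_0(\kappa)$ it follows that $|\psi(z_0)|\ge\bar c/\rho^2$.

We have $|D^-|\le M^m|a_1c_1\cdots c_{j-1}|$ for either word. Also $j\le m/4$ and $m\ge24$, so $M^m(2\rho)^{2j}\rho^2\le\rho^{3m/4}$. Thus at $z_0$, for each of the three pairs,
\begin{equation}\label{xy}
|x-x'|\ge\rho^{-3m/4}\max(|D^-|,|D'^-|),\qquad|y-y'|\ge\rho^{-3m/4}\max(|D^+|,|D'^+|).
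\end{equation}
The first assertion follows, because $A_{21}A'_{11}-A_{11}A'_{21}=A_{11}A'_{11}(y-y')$.

A direct computation gives
\[
\langle A,A'\rangle=A_{11}A_{11}'\Big[-(x-x')(y-y')+\frac D{A_{11}^2}+\frac{D'}{A_{11}'^{\,2}}\Big].
\]
By \eqref{xy}, the bracket is within a factor $2$ of its first term in modulus. Taking $M\ge2$, we get $|\tau_1|\ge\frac12(\rho/2)^{2m}\rho^{-3m/2}\ge\frac128^m$.

The triangle inequality gives $|x-x''||x'-x''|/|x-x'|\ge\frac12\min(|x-x''|,|x'-x''|)$, and the same holds for $y$. Therefore
\[
\Big|\frac{\tau_2\tau_3}{\tau_1}\Big|=\frac{|\langle A,A''\rangle\langle A',A''\rangle|}{|\langle A,A'\rangle||D''|}\ge\frac1{32}|A_{11}''|^2\rho^{-3m/2}\ge\frac{8^m}{32}.
\]
These bounds are symmetric in the three words. So all $|\tau_i|\ge100$ and $|\tau_1\tau_2\tau_3|\ge100\max_i|\tau_i|^2$, which gives $|\Gamma_0|,|\Gamma|\ge1$. \qed

\medskip
For the last two proofs, regard $\sph$ as the rotation invariant probability measure on the projective line $\mathbf P^1$. Let
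\[
\pi(g)\varphi=(\varphi\circ g^{-1})\,(dg_*\sph/d\sph)^{1/2}.
\]
This is a unitary representation of $GL_2(\C)$ on $L^2(\sph)$, and $|\pi(g)\varphi|^2\sph=g_*(|\varphi|^2\sph)$. The Jacobian of $g$ at a unit vector $u$ is $|\det g|^2/\|gu\|^4$, so $(\pi(g)1,1)_{L^2}\ge\chi(g)$. By independence, for fixed $z$ and any disjoint intervals $W_i\subset U$,
\begin{equation}\label{rep}
\E\chi(T_U)\le\prod_i\|\E\pi(T_{W_i})\| .
\end{equation}

{\it Proof of Lemma \ref{L:gap}.} {\it Step 1: a deterministic estimate.} Let $h_1=\hat A^{-1}\hat A'$ and $h_2=\hat A^{-1}\hat A''$. Then $\tau_1,\tau_2,\tau_3$ are the traces of $h_1$, $h_2$ and $h_1^{-1}h_2$. Put
\[
\eta=\min\{1,\dist(\tau_1,[-2,2]),|\Gamma_0|,|\Gamma|\}.
\]
Suppose that a probability measure $\nu$ on $\mathbf P^1$ satisfies $|\nu(h_iE)-\nu(E)|\le\delta$ for $i=1,2$ and all Borel sets $E$. We claim that $\eta^2\le C\delta$.

Assume $\eta>0$, and conjugate so that $h_1=\operatorname{diag}(\lambda,1/\lambda)$ with $|\lambda|>1$. Write $h_2=\left(\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right)$ and $\Lambda=\log|\lambda|^2$. Since $\dist(\tau_1,[-2,2])\le2(|\lambda|-1)$, we have $\Lambda\ge\eta/2$. Applying the hypothesis to $h_1$ and to discs centred at $0$ shows that each annulus $\{t\le|\xi|\le te^W\}$ has mass at most $\delta(1+W/\Lambda)$.

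One computes that $\Gamma_0=ps(\lambda-1/\lambda)^2$ and $\Gamma=qr(\lambda-1/\lambda)^2$. So $|ps|,|qr|\ge\eta e^{-\Lambda}/4$. Since $ps-qr=1$, this gives $|\log|ps/qr||\le\Lambda+\log(5/\eta)$. Consider the annulus
\[
\tfrac12\min(|q/p|,|s/r|)\le|\xi|\le2\max(|q/p|,|s/r|).
\]
The map $h_2$ sends its complement into the union of the two annuli where $|\xi|$ is within a factor $3$ of $|q/s|$ or of $|p/r|$. Adding up the masses, we obtain
\[
1\le\delta\big(5+\Lambda^{-1}\log(C/\eta)\big)\le C\delta/\eta^2,
\]
as claimed.

{\it Step 2: $\eta$ is rarely small.} By \eqref{sep} we can fix $m$ and then $M\ge M_0$, depending only on $\kappa$, so that the following event $\mathcal E$ has probability at least $1/2$ in every window inside $(N/10,N]$: the three resampled words are pairwise separated and have entries bounded by $M$. We claim that on $\mathcal E$
\begin{equation}\label{eta}
\sph\{z:\eta(z)\le t\}\le Ct^c .
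\end{equation}
We may assume that $t$ is small. For $\Gamma_0$ and $\Gamma$, the bound follows from Lemmas \ref{L:cartan} and \ref{L:alg}.

Let $Z=\{\dist(\tau_1,[-2,2])\le t\}$ and $\rho=t^{-1/(8m+5)}\ge|z_0|$. Suppose that $Z$ meets $\{|z|\le\rho\}$. Since $|\tau_1(z_0)|\ge3$, we have $|\tau_1'|\ge1/(4\rho)$ at some point of this disc. By Lemma \ref{L:cartan}, $|\tau_1'|\ge c\rho^{-4m-1}$ outside a set of measure $C/\rho$. As $\tau_1$ has degree at most $2m$, the area formula gives $\int_Z|\tau_1'|^2dz\le Ct$. In all cases, therefore,
\[
\sph(Z)\le\rho^{-2}+C/\rho+Ct\rho^{8m+2}\le C/\rho .
\]
This proves \eqref{eta}.

{\it Step 3: the spectral gap.} For a window $W$, put $g_W(z)=1-\|\E\pi(T_W(z))\|$. Suppose that $g_W(z)<\ve<1$, and choose a unit vector $\varphi$ with $\|\E\pi(A)\varphi\|\ge1-\ve$. Then $\E\|\pi(A)\varphi-\E\pi(A)\varphi\|^2\le2\ve$, and the same holds for $A'$ and $A''$. By Chebyshev's inequality, with probability at least $3/4$ we have $\|\pi(h_i)\varphi-\varphi\|\le10\sqrt\ve$ for $i=1,2$.

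In that case Step 1 applies to $\nu=|\varphi|^2\sph$, with $\delta=20\sqrt\ve$. Hence $\PP(\mathcal E,\ \eta(z)\le C\ve^{1/4})\ge1/4$ for every such $z$. By Fubini's theorem and \eqref{eta},
\[
\sph\{g_W<\ve\}\le C\ve^c .
\]

Finally, take $\ve=r^{-1/4}$ and $\lfloor r/m\rfloor$ disjoint windows in $U$. By Markov's inequality, for $z$ outside a set of measure $Cr^{-c}$, at least half of them satisfy $g_W(z)\ge\ve$. For such $z$, \eqref{rep} gives $\E\chi(T_U)\le Ce^{-cr^{3/4}}$. One more application of Markov's inequality finishes the proof. \qed

\medskip
{\it Proof of Lemma \ref{L:soft}.} Write $\Pi_i=\E\pi(T_i(z))$. By \eqref{rep}, it suffices to find $\mathcal U$ and $\theta<1$ such that $\|\Pi_2\Pi_1\|\le\theta$ whenever $z\in K$ and the two rows have laws in $\mathcal U$ carried by $\{ab\ne0\}$.

Suppose that this is impossible. Then there is a sequence along which both laws tend to $\mu$, the spectral parameter tends to some $z\in K$, and $\|\Pi_2\Pi_1\varphi_0\|\to1$ for suitable unit vectors $\varphi_0$. Put $\varphi_i=\Pi_i\varphi_{i-1}$ for $i=1,2$. Then
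\[
\E\|\pi(T_i)\varphi_{i-1}-\varphi_i\|^2=\|\varphi_{i-1}\|^2-\|\varphi_i\|^2\to0 .
\]
Along a subsequence, $|\varphi_i|^2\sph$ converges weakly to a probability measure $\nu_i$, for $i=0,1,2$.

Let $\omega\in\supp\mu$ with $ab\ne0$, and let $T$ be its transfer matrix at $z$. Every neighbourhood of $\omega$ keeps a mass bounded below along the sequence. So we can choose rows tending to $\omega$ for which $\|\pi(T_i)\varphi_{i-1}-\varphi_i\|\to0$. In the limit,
\[
T_*\nu_{i-1}=\nu_i,\qquad i=1,2 .
\]

Use the chart $x=u_2/u_1$ on the source and the chart $y=u_1/u_2$ on the target. The map $T$ sends $[e_2]$ to $[e_1]$, and between the charts it is the similarity $x\mapsto y=(z-d-ax)/b$. Take $i=1$ if $\nu_1\ne\delta_{[e_1]}$, and $i=2$ otherwise. Restricting $\nu_{i-1}$ and $\nu_i$ to the charts gives two nonzero finite measures on $\C$. All these similarities carry the first onto the second.

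A nonzero finite measure $\nu$ on $\C$ has a centre that is equivariant under similarities. For instance, the minimisers of $x\mapsto\int(|x-\xi|-|\xi|)\,\nu(d\xi)$ form a nonempty compact set, and we may take the centre of the smallest disc containing it. The centres $x,y$ of our two measures satisfy $xa+d+yb=z$ for every $\omega\in\supp\mu$ with $ab\ne0$. Thus $z\in\Sigma$, a contradiction. \qed

\begin{thebibliography}{99}
\small
\bibitem{AGKW} M. Aizenman, F. Germinet, A. Klein, S. Warzel, On Bernoulli decompositions for random variables, concentration bounds, and spectral localization, {\it Probab. Theory Related Fields} 143 (2009).
\bibitem{CES} G. Cipolloni, L. Erd\H os, D. Schr\"oder, Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices, arXiv:1912.04100.
\bibitem{DE} I. Dumitriu, A. Edelman, Global spectrum fluctuations for the $\beta$-Hermite and $\beta$-Laguerre ensembles via matrix models, arXiv:math-ph/0510043.
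\bibitem{FZ} J. Feinberg, A. Zee, Non-Hermitian localization and delocalization, {\it Phys. Rev. E} 59 (1999).
\bibitem{GK} I. Ya. Goldsheid, B. A. Khoruzhenko, Thouless formula for random non-Hermitian Jacobi matrices, arXiv:math-ph/0312022.
\bibitem{GoK} A. Gorodetski, V. Kleptsyn, Non-stationary version of Furstenberg theorem on random matrix products, arXiv:2210.03805.
\bibitem{GKM} A. Gorodetski, V. Kleptsyn, G. Monakov, Central limit theorem for non-stationary random products of $SL(2,\mathbb R)$ matrices, arXiv:2411.12003.
\bibitem{Ha} Y. Hafouta, Limit theorems for inhomogeneous random walks on $GL(d,\mathbb R)$, arXiv:2512.18494.
\bibitem{Ka} W. Kahan, Spectra of nearly Hermitian matrices, {\it Proc. Amer. Math. Soc.} 48 (1975), 11--17.
\bibitem{KP} W. Kirsch, L. Pastur, Analogues of Szeg\H o's theorem for ergodic operators, {\it Sb. Math.} 206 (2015).
\bibitem{MS} P. Mathieu, A. Sisto, Deviation inequalities and CLT for random walks on acylindrically hyperbolic groups, arXiv:1411.7865.
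\bibitem{PS} L. Pastur, M. Shcherbina, Szeg\H o-type theorems for one-dimensional Schr\"odinger operator with random potential (smooth case), arXiv:1809.04813.
\bibitem{Po} I. Popescu, General tridiagonal random matrix models, limiting distributions and fluctuations, arXiv:math/0610827.
\bibitem{RS} B. Rider, J. W. Silverstein, Gaussian fluctuations for non-Hermitian random matrix ensembles, arXiv:math/0502400.
\bibitem{Tr} K. D. Trinh, Global spectrum fluctuations for Gaussian beta ensembles: a martingale approach, arXiv:1710.03921.
\bibitem{Vi} A. D. Virtser, On products of random matrices and operators, {\it Theory Probab. Appl.} 24 (1980), 367--377.
\bibitem{Zh} D. Zhang, Tridiagonal random matrix: Gaussian fluctuations and deviations, arXiv:1506.04580.
\end{thebibliography}

\end{document}
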